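\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{\textbf{Online Linear Programming with Batching:\\ A Short Proof of the $\Theta(\log K)$ Regret Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Linear Programming (OLP) in which orders arrive in $K$ batches and a decision may wait until its batch is complete. For continuously distributed rewards, Xu, Glynn and Ye proved an $\Omega(\log K)$ regret lower bound for one resource and $O(\log K)$ upper bounds for their pricing algorithms, all uniform in the number of orders. We give a short, self-contained proof of these results. The lower bound is weak duality with an explicit martingale price. The upper bounds, for a fixed number of orders and for Poisson arrivals, follow from one potential function. The only concentration tool is a union bound over a lattice. The proof also gives more than the original statements: the lower bound holds for any number of resources, and the algorithms that start without data need no structural assumption on resource consumption.
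\end{abstract}

\section{Introduction}
In OLP, a decision maker accepts or rejects a stream of orders that compete for limited resources. The regret is the expected reward lost relative to the linear program (LP) that sees every order in advance. With $n$ orders, continuous rewards and immediate decisions, the optimal regret is $\Theta(\log n)$ under standard non-degeneracy conditions \citep{Bray}.

\citet{XGY} divide the orders into $K$ batches and let each decision wait until the end of its batch. Their main result is that $\log K$ then takes the place of $\log n$. Their proof, including its extensions to unknown distributions and Poisson arrivals, rests on twelve lemmas. It also imports several substantial results from \citet{Bray}: uniform convergence of dual prices, an anti-concentration estimate for these prices, a bound on the cost of splitting the offline LP, and the $O(\log n)$ regret theorem itself. In this paper, we derive the same bounds from LP duality and elementary probability, with two short lemmas and none of these imports.

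\subsection{Main Contributions}
We compare both the online reward and the offline reward with one deterministic number, the fluid value. The expected offline reward is within a constant of this number. Hence we never compare an online decision with an offline decision, which is the source of most of the dependence problems in the original analysis.

For the lower bound, we price the budget constraint with a positive martingale that rises slightly after each attractive order and falls slightly after each unattractive one. If its steps are scaled by $\epsilon$, the resulting dual bound drops by order $\epsilon\log K$, up to an error of order $\epsilon^2\log K$. The calculation involves neither the optimal policy nor its inventory. It is the same for any number of resources, so it also settles the multiple-resource case left open by \citet{XGY}.

For the upper bound, we analyze their algorithms without modification. A quadratic potential in the remaining resource pays for the pricing errors, for the last batch, and for the event that the inventory drifts too far. Our estimates on dual prices are pathwise, so a price may be applied to the orders from which it was computed. This removes the leave-some-out analysis, together with the linear independence assumption on which it relies; \citet{XGY} conjectured that this assumption is unnecessary. Poisson arrivals are covered by the same argument.

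Our results contain Theorems 1, 2 and 3 and Proposition 1 of \citet{XGY}. We do not revisit their two further propositions, which concern a policy without re-solving and discretized rewards.

\subsection{Related works}
The model, the algorithms and the rate $\log K$ are due to \citet{XGY}. They build on the dual-based algorithms of \citet{AWY} and \citet{LiYe}. Several ingredients of our upper bound come from this line of work. Accounting for reward at the fixed population price is from \citet{LiYe}. Stopping when the average remaining resource leaves a neighborhood appears there and, for network revenue management, in \citet{JK}. \citet{XGY} use an inventory process that ignores stock-outs, and they solve their second-moment recursion with the weights that appear in our potential. \citet{Lyu} also works around a fixed reference price, for a first-order algorithm without batching.

\citet{Bray} obtains dual convergence by treating the dual subgradient as an empirical process, and \citet{CW} use peeling and entropy bounds. Our Lemma~\ref{lem:demand} is a weaker estimate on the subgradient, with an elementary proof. It combines the classical Glivenko--Cantelli bracketing with an error allowance that grows away from the optimum, a device familiar from M-estimation \citep{KP}.

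Logarithmic lower bounds go back to \citet{Lueker}, who estimates the online and offline values of a knapsack problem separately. \citet{WW} prove a logarithmic gap to the fluid value in a pricing problem. The lower bounds of \citet{Bray} and \citet{XGY} use the compensated coupling of \citet{VB} and must control the inventory of the optimal policy. \citet{LiYe} treat dual-based policies through the van Trees inequality, and \citet{Zhang} constructs Bellman certificates for multisecretary problems. The principle that shadow prices of capacity form a nonnegative martingale is known \citep{AkanAta,AtaAkan}. What we add is an explicit martingale for which the dual bound can be evaluated in a few lines.

Section~\ref{sec:prelim} gives the assumptions and the two lemmas. Section~\ref{sec:results} states the regret bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

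\section{Preliminaries}\label{sec:prelim}
Order $j$ has reward $r_j\in\R$ and resource consumption $a_j\in\R^m$. Its net value at price $p$ is $\Delta_j(p)=r_j-a_j^\top p$. Norms are Euclidean, and inequalities between vectors, including strict ones, hold in every entry. For a finite set $S$ of orders and a budget $b\geq0$, LP duality gives
\begin{equation}\label{eq:LP}
\LP(S,b):=\max_{x\in[0,1]^S}\Big\{\sum_{j\in S}r_jx_j:\sum_{j\in S}a_jx_j\leq b\Big\}
=\min_{p\geq0}\Big\{b^\top p+\sum_{j\in S}\Delta_j(p)^+\Big\}.
\end{equation}
We call any minimizer a \emph{dual price} of $(S,b)$. We say that $x$ is \emph{consistent} with $p$ if
\[
\ind{\Delta_j(p)>0}\leq x_j\leq\ind{\Delta_j(p)\geq0}\qquad\text{for all }j\in S.
\]
By complementary slackness, every primal optimum $x$ is consistent with every dual price $p$, and $p^\top(b-\sum_j a_jx_j)=0$.

The following are Assumptions 1 and 2 of \citet{XGY}.
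\begin{assumption}\label{as:1}
(a) The pairs $(r_j,a_j)$ are i.i.d.\ with values in $[0,\bar r]\times[\underline a,\bar a]^m$, where $\underline a>0$.
(b) The total resource is $b_0=nd_0$, where $d_0>0$.
\end{assumption}
\noindent Define
\[
f(p)=\E[\Delta_1(p)^+],\qquad g(p)=d_0^\top p+f(p),\qquad \mu(p)=\E[a_1\ind{\Delta_1(p)>0}].
\]
\begin{assumption}\label{as:2}
(a) The function $g$ has a minimizer $p^*>0$ over $\R^m_+$.
(b) The conditional law of $r_1$ given $a_1$ has a density bounded by $\beta$.
(c) Near $p^*$, the function $g$ has a continuous, positive definite Hessian.
\end{assumption}
\noindent We call $ng(p^*)$ the \emph{fluid value}. Throughout, a \emph{constant} depends only on the law of $(r_1,a_1)$ and on $d_0$. The constant $C$ may change from line to line.

We record three consequences of the assumptions. First, by the density bound, the convex function $f$ is differentiable with $\nabla f=-\mu$, and $\mu$ is Lipschitz on $\R^m$ with constant $L=\beta m\bar a^2$. Since $p^*>0$, we have $\mu(p^*)=d_0$.

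Second, if $b>0$, every dual price of $(S,b)$ lies in $\mathcal P=[0,\bar r/\underline a]^m$. Indeed, lowering a larger entry to $\bar r/\underline a$ reduces $b^\top p$ and keeps every $\Delta_j(p)^+$ at zero. By Assumption~\ref{as:2}(c), $g(p)-g(p^*)$ grows at least quadratically in a ball around $p^*$, and by convexity it grows at least linearly outside this ball. As $\mathcal P$ is bounded, there is a constant $\gamma>0$ such that
\begin{equation}\label{eq:growth}
\gamma\norm{p-p^*}^2\leq g(p)-g(p^*)\leq(p-p^*)^\top(d_0-\mu(p))\qquad\text{for all }p\in\mathcal P.
\end{equation}

Third, almost surely no price has $\Delta_j(p)=0$ for $m+1$ orders. The consumption vectors of any $m+1$ orders satisfy a nontrivial linear relation. A common tie would force the same relation on their rewards, and this has probability zero given the consumption vectors. Comparing with a primal optimum, we find that every dual price $p$ of $(S,b)$ satisfies
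\begin{equation}\label{eq:round}
\sum_{j\in S}a_j\ind{\Delta_j(p)>0}\leq b,\qquad
\sum_{j\in S}r_j\ind{\Delta_j(p)>0}\geq\LP(S,b)-m\bar r.
\end{equation}

A \emph{sample of mean size $\nu>0$} is a set $S$ of i.i.d.\ orders whose number is either equal to $\nu$, or Poisson with mean $\nu$ and independent of the orders. The first lemma compares the demand of a sample with $\mu$.

\begin{lem}\label{lem:demand}
For a sample $S$ of mean size $\nu$, there is a random variable $\eta=\eta(S)\geq0$ with $\E[\eta^2]\leq C/\nu$ such that, for all $p\in\R^m$ and all $x$ consistent with $p$,
\[
\Big\lVert\frac1\nu\sum_{j\in S}a_jx_j-\mu(p)\Big\rVert\leq\frac{\gamma}{16}\norm{p-p^*}+\eta .
\]
\end{lem}

The second lemma is a deterministic consequence of the first. It therefore applies even when the budget depends on the sample. Fix a constant $\delta>0$ smaller than every entry of $d_0$ and of $\gamma p^*/4$.

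\begin{lem}\label{lem:price}
Let $S$, $\nu$ and $\eta$ be as in Lemma~\ref{lem:demand}. Let $d=d_0+z$ with $\norm z\leq\delta$, and let $p$ be a dual price of $(S,\nu d)$. Then
\begin{enumerate}
\item[(a)] $\norm{p-p^*}\leq\frac2\gamma(\norm z+\eta)$;
\item[(b)] $\norm{d-\mu(p)}\leq\frac18\norm z+C\eta$;
\item[(c)] $0\leq\nu d^\top p^*+\sum_{j\in S}\Delta_j(p^*)^+-\LP(S,\nu d)\leq\frac{2\nu}\gamma(\norm z+\eta)^2$.
\end{enumerate}
\end{lem}
\noindent For a deterministic $d$ with $\norm{d-d_0}\leq\delta$, taking expectations in (c) gives
\begin{equation}\label{eq:offline}
0\leq\nu\big(d^\top p^*+f(p^*)\big)-\E[\LP(S,\nu d)]\leq C\big(1+\nu\norm{d-d_0}^2\big).
\end{equation}

\section{Online Linear Programming with Batching}\label{sec:results}
The $n=KB$ orders form consecutive batches $I_1,\dots,I_K$ of size $B$. Let $\F_k$ be generated by the first $k$ batches, together with any historical data or randomization that is independent of the orders. A policy $\pi$ is \emph{feasible} if its decision $x_j\in\{0,1\}$ is $\F_k$-measurable for $j\in I_k$, and $\sum_ja_jx_j\leq b_0$ almost surely. Write
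\[
R(\pi)=\sum_jr_jx_j,\qquad R^*=\LP(I_1\cup\dots\cup I_K,\,b_0),\qquad \Reg(\pi)=\E[R^*-R(\pi)].
\]
By \eqref{eq:offline} with $d=d_0$,
\begin{equation}\label{eq:fluid}
ng(p^*)-C\leq\E[R^*]\leq ng(p^*).
\end{equation}

\subsection{Regret Lower Bound}
\begin{thm}\label{thm:lower}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for any $m\geq1$, there are constants $c,C>0$ such that
\[
\Reg(\pi)\geq c\log K-C
\]
for all $B,K\in\mathbb N_+$ and every feasible policy $\pi$. In particular, $\Reg(\pi)\geq\frac c2\log K$ whenever $K>\exp(2C/c)$, uniformly in $n$.
\end{thm}
The policy may know the distribution and may delay every order to the end of its batch. The case $m=1$ is Theorem 1 of \citet{XGY}.

\subsection{Algorithms for OLP with Batching}
Algorithm~\ref{alg} writes the policies of \citet{XGY} in a common form. The price for batch $k<K$ is learned from a set $S_k$ that consists of $s_k$ batches.
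\begin{itemize}
\item Policy $\pi_1$ is given an independent historical batch $I_0$. It uses $S_k=I_0\cup\dots\cup I_{k-1}$ and delays only the last batch.
\item Policy $\tilde\pi_1$ is given no data. It uses $S_1=I_1$ and $S_k=I_1\cup\dots\cup I_{k-1}$ for $k\geq2$, and delays only the first and last batches.
\end{itemize}
In both cases $s_k\geq k/2$. When the dual price is not unique, any measurable selection is allowed.

\begin{algorithm}[ht]
\caption{Re-solving once per batch \citep{XGY}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K-1$}
\State Let $p_k$ be a dual price of $\big(S_k,\ s_kb_{k-1}/(K-k+1)\big)$.
\State In order of arrival, accept $j\in I_k$ if $\Delta_j(p_k)>0$ and at least $a_j$ remains in stock.
\State Let $b_k$ be the resource that remains.
\EndFor
\State Let $p_K$ be a dual price of $(I_K,b_{K-1})$, and accept $j\in I_K$ if $\Delta_j(p_K)>0$.
\end{algorithmic}
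\end{algorithm}

The last step respects the budget by \eqref{eq:round}, so both policies are feasible.
\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a constant $C$ such that
\[
\Reg(\pi)\leq C(1+\log K)
\]
for $\pi\in\{\pi_1,\tilde\pi_1\}$ and all $B,K\in\mathbb N_+$.
\end{thm}
For $\pi_1$, this is Theorem 2 of \citet{XGY}. For $\tilde\pi_1$, it is their Proposition 1 without their Assumption 3, which confines $a_1$ to multiples of a set of linearly independent vectors.

\subsection{Poisson Arrival Process}
Now let orders arrive on $[0,T]$ according to a Poisson process of rate $\lambda$ that is independent of the pairs $(r_j,a_j)$. The batches are the arrivals in $K$ intervals of equal length. We reuse $n=\lambda T$ and $B=\lambda T/K$ for the \emph{mean} numbers of orders, which need not be integers. Thus $b_0=nd_0$, the batches are independent samples of mean size $B$, and \eqref{eq:fluid} still holds.

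The Poisson policy $\pi_2$ of \citet{XGY} estimates $\lambda$ from a nonempty $S_k$ by $\hat\lambda=|S_k|K/(s_kT)$. It then prices $S_k$ with the budget
\[
\frac{|S_k|\,b_{k-1}}{\hat\lambda\,(K-k+1)T/K}=\frac{s_kb_{k-1}}{K-k+1}.
\]
The estimate cancels, so $\pi_2$ is Algorithm~\ref{alg} with the sets $S_k$ of $\tilde\pi_1$. Remark~\ref{rem:empty} shows that the choice of price for an empty $S_k$ does not matter.

\begin{thm}\label{thm:poisson}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a constant $C$ such that
\[
\Reg(\pi_2)\leq C(1+\log K)
\]
for all $\lambda,T>0$ and $K\in\mathbb N_+$.
\end{thm}
This is Theorem 3 of \citet{XGY}, again without their Assumption 3.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}
Let $c_j=a_j^\top p^*$, which is at most $\bar c=\bar a\sum_ip_i^*$. Let $\xi_j=\ind{r_j>c_j}$ and $q=\E[\xi_1]$. We have $q<1$, because $q=1$ would give $\mu(0)=\mu(p^*)=d_0$, contradicting \eqref{eq:growth} at $p=0$. Hence
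\[
\sigma:=(1-q)\E[c_1\xi_1]=(1-q)\,d_0^\top p^*>0.
\]

Unexpected demand in batch $k$ must be absorbed by the $(K-k+1)B$ orders that are still undecided. This suggests the following step sizes. Write $k(j)$ for the batch of order $j$, fix $\epsilon\in(0,1/2]$, and define
\[
\theta_j=\frac{\epsilon}{(K-k(j)+1)B},\qquad
M_k=\prod_{j\leq kB}\big(1+\theta_j(\xi_j-q)\big),\qquad
v_k=\sum_{j\leq kB}\theta_j^2 .
\]
Then $v_k\leq2\epsilon^2\leq1/2$. With $H_K=\sum_{k=1}^K1/k$, we have
\begin{equation}\label{eq:sums}
\sum_{j=1}^n\theta_j=\epsilon H_K,\qquad
\sum_{j=1}^nv_{k(j)}=\sum_{j=1}^n(K-k(j)+1)B\,\theta_j^2=\epsilon^2H_K .
\end{equation}

The process $(M_k)$ is a positive $(\F_k)$-martingale with mean one. For a feasible policy, $\sum_jc_jx_j\leq b_0^\top p^*$, and $c_jx_j$ is $\F_{k(j)}$-measurable. Therefore
\begin{equation}\label{eq:weak}
\begin{aligned}
\E[R(\pi)]&\leq\E\Big[\sum_jr_jx_j+M_K\Big(b_0^\top p^*-\sum_jc_jx_j\Big)\Big]\\
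&=b_0^\top p^*+\sum_j\E\big[(r_j-M_{k(j)}c_j)x_j\big]
\leq b_0^\top p^*+\sum_j\E\big[(r_j-M_{k(j)}c_j)^+\big].
\end{aligned}
\end{equation}
The right-hand side does not involve the policy. We bound its terms with the inequality
\begin{equation}\label{eq:hinge}
(u-t)^+\leq u^+-t\,\ind{u>0}+D\,\ind{|u|\leq D}\qquad\text{for }|t|\leq D.
\end{equation}
It holds because $(u-t)^+-u^++t\,\ind{u>0}$ is at most $|t|$ and vanishes when $|u|>|t|$.

Fix $j\in I_k$ and write $M_k=M'\,(1+\theta_j(\xi_j-q))$. The factor $M'$ is independent of order $j$ and has mean one. Its variance is at most $\prod_{i\leq kB}(1+\theta_i^2/4)-1\leq\exp(v_k/4)-1\leq v_k$. Apply \eqref{eq:hinge} with
\[
u=r_j-c_j,\qquad t=c_j(M_k-1),\qquad D=\bar c\,\big(|M'-1|+\theta_jM'\big).
\]
The first term has mean $f(p^*)$. For the second, independence gives
\[
\E[t\,\xi_j]=\E[c_j\xi_j]\;\E\big[M'(1+\theta_j(1-q))-1\big]=\sigma\theta_j .
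\]
For the third, $u$ is independent of $D$ and has a density bounded by $\beta$, so
\[
\E[D\,\ind{|u|\leq D}]\leq2\beta\,\E[D^2]\leq4\beta\bar c^2\big(v_k+\theta_j^2(1+v_k)\big)\leq10\beta\bar c^2v_k .
\]
Substituting into \eqref{eq:weak} and using \eqref{eq:sums}, we obtain
\[
\E[R(\pi)]\leq ng(p^*)-\big(\sigma\epsilon-10\beta\bar c^2\epsilon^2\big)H_K .
\]
Take $\epsilon=\min\{1/2,\ \sigma/(20\beta\bar c^2)\}$. Then \eqref{eq:fluid} gives $\Reg(\pi)\geq\frac12\sigma\epsilon\log K-C$.\qed

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:poisson}}
We use only that the batches are independent samples of mean size $B$, so both arrival models are covered. For $1\leq k<K$, let
\[
A_k=\sum_{j\in I_k}a_j\ind{\Delta_j(p_k)>0},\qquad G_k=\sum_{j\in I_k}r_j\ind{\Delta_j(p_k)>0}
\]
be the consumption and reward of batch $k$ when the stock check is ignored. For $0\leq k<K$, define
\[
n_k=(K-k)B,\qquad \hat b_k=b_0-\sum_{l=1}^kA_l,\qquad d_k=\hat b_k/n_k,\qquad z_k=d_k-d_0,
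\]
\[
U_k=\sum_{l=1}^kG_l+\hat b_k^\top p^*+n_kf(p^*),\qquad V_k=n_k\norm{z_k}^2 .
\]
Thus $U_k$ is the reward so far plus a fluid estimate of the reward to come. We have $U_0=ng(p^*)$ and $V_0=0$. Our potential is $U_k-\Lambda V_k$ for a large constant $\Lambda$.

Let $\tau$ be the first $k$ at which $\norm{z_k}>\delta$ or $k=K-1$. It is a stopping time. If $\norm{z_k}\leq\delta$, then $\hat b_k>0$, so the stock check rejects no order in the first $k$ batches. In that case $b_k=\hat b_k$, and the policy has earned exactly $G_1+\dots+G_k$.

\paragraph{Step 1: the stopping time.} We claim that
\begin{equation}\label{eq:end}
\E[R(\pi)]\geq\E[U_\tau]-C\big(1+\E[V_\tau]\big).
\end{equation}
On the event $\norm{z_\tau}\leq\delta$, we have $\tau=K-1$. The last batch is independent of $\F_{K-1}$ and has budget $Bd_\tau$. By \eqref{eq:round} and \eqref{eq:offline}, its expected reward given $\F_{K-1}$ is at least $\hat b_\tau^\top p^*+Bf(p^*)-C(1+V_\tau)$. Thus $\E[R(\pi)\mid\F_{K-1}]\geq U_\tau-C(1+V_\tau)$ on this event.

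On the event $\norm{z_\tau}>\delta$, the policy has earned at least $G_1+\dots+G_{\tau-1}$. Moreover, $G_\tau\leq(\bar r/\underline a)\norm{A_\tau}$ and $A_\tau=n_{\tau-1}d_{\tau-1}-n_\tau d_\tau$, where $n_{\tau-1}\leq2n_\tau$ and $\norm{z_{\tau-1}}\leq\delta$. Hence
\[
U_\tau-R(\pi)\leq G_\tau+n_\tau\big(d_\tau^\top p^*+f(p^*)\big)\leq Cn_\tau(1+\norm{z_\tau})\leq CV_\tau ,
\]
where the last step uses $\norm{z_\tau}>\delta$. This proves \eqref{eq:end}.

\paragraph{Step 2: a batch priced in advance.} Fix $1\leq k<K$ and work on the event $\{k\leq\tau\}\in\F_{k-1}$. There $\norm{z_{k-1}}\leq\delta$, and $p_k$ is a dual price of $(S_k,s_kBd_{k-1})$. So Lemma~\ref{lem:price} applies with $\eta_k=\eta(S_k)$, which satisfies $B\,\E[\eta_k^2]\leq C/k$. Put $w_k=Bd_{k-1}-A_k$. Then $z_k=z_{k-1}+w_k/n_k$, and so
\begin{equation}\label{eq:identity}
V_k-V_{k-1}=-B\norm{z_{k-1}}^2+2z_{k-1}^\top w_k+\norm{w_k}^2/n_k .
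\end{equation}

Except for the first batch of $\tilde\pi_1$ and $\pi_2$, which we treat in Step 3, $p_k$ and $\eta_k$ are $\F_{k-1}$-measurable. Given $\F_{k-1}$, the vector $A_k$ then has mean $B\mu(p_k)$, and each of its entries has variance at most $B\bar a^2$ in both arrival models. Let $\psi=\norm{d_{k-1}-\mu(p_k)}$. By Lemma~\ref{lem:price}(b) and $(9/8)^2<3/2$, we have $(\norm{z_{k-1}}+\psi)^2\leq\frac32\norm{z_{k-1}}^2+C\eta_k^2$. Since $n_k\geq B$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:driftV}
\begin{aligned}
\E[V_k-V_{k-1}\mid\F_{k-1}]&\leq B\big(-\norm{z_{k-1}}^2+2\norm{z_{k-1}}\psi+\psi^2\big)+\frac{m\bar a^2}{K-k}\\
&\leq-\frac B2\norm{z_{k-1}}^2+CB\eta_k^2+\frac{C}{K-k}.
\end{aligned}
\end{equation}
Next, $U_{k-1}-U_k=Bf(p^*)-\sum_{j\in I_k}\Delta_j(p^*)\ind{\Delta_j(p_k)>0}$. By the convexity of $f$, the Lipschitz bound on $\mu$ and Lemma~\ref{lem:price}(a),
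\begin{equation}\label{eq:driftU}
\begin{aligned}
\E[U_{k-1}-U_k\mid\F_{k-1}]&=B\big(f(p^*)-f(p_k)-(p_k-p^*)^\top\mu(p_k)\big)\\
&\leq B(p_k-p^*)^\top\big(\mu(p^*)-\mu(p_k)\big)\leq CB\big(\norm{z_{k-1}}^2+\eta_k^2\big).
\end{aligned}
\end{equation}
Let $\Lambda$ be twice the larger of the constants in \eqref{eq:end} and \eqref{eq:driftU}, and set $Y_k=U_k-\Lambda V_k$. The negative term in \eqref{eq:driftV} then absorbs the term $\norm{z_{k-1}}^2$ in \eqref{eq:driftU}, and we obtain
\begin{equation}\label{eq:driftY}
\E\big[(Y_{k-1}-Y_k)\ind{k\leq\tau}\big]\leq C\Big(\frac1k+\frac1{K-k}\Big).
\end{equation}

\paragraph{Step 3: a first batch priced on itself.} For $\tilde\pi_1$ and $\pi_2$ with $K\geq2$, the price $p_1$ is a dual price of $(I_1,Bd_0)$. By Lemma~\ref{lem:demand} and Lemma~\ref{lem:price}(a) with $z=0$,
\[
\norm{w_1}/B\leq\norm{\mu(p^*)-\mu(p_1)}+\norm{\mu(p_1)-A_1/B}\leq(L+\gamma/16)\norm{p_1-p^*}+\eta_1\leq C\eta_1 .
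\]
Hence $\E[V_1]=\E[\norm{w_1}^2]/n_1\leq C$. By \eqref{eq:round},
\[
U_0-U_1=A_1^\top p^*+Bf(p^*)-G_1\leq Bg(p^*)-\LP(I_1,Bd_0)+m\bar r,
\]
and the right-hand side has mean at most $C$ by \eqref{eq:offline}. So \eqref{eq:driftY} also holds in this case.

\paragraph{Step 4: summation.} We have $\E[R^*]\leq Y_0$ by \eqref{eq:fluid} and $\E[R(\pi)]\geq\E[Y_\tau]-C$ by \eqref{eq:end}. Summing \eqref{eq:driftY} gives
\[
\Reg(\pi)\leq C+\E[Y_0-Y_\tau]\leq C+C\sum_{k=1}^{K-1}\Big(\frac1k+\frac1{K-k}\Big)\leq C(1+\log K),
\]
which proves both theorems.\qed

\begin{remark}\label{rem:empty}
If $S_k$ is empty, the policy may use any price. In Step 2, Lemma~\ref{lem:demand} at $p^*$ gives $\eta_k\geq\norm{d_0}$. Since $\mu$ and $\Delta_j(p^*)$ are bounded, the final bounds in \eqref{eq:driftV} and \eqref{eq:driftU} then hold for every $p_k$. In Step 3, there is no decision to make.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
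We gave a self-contained proof that the optimal regret of OLP with batching is $\Theta(\log K)$, uniformly in the number of orders and for any number of resources. The same harmonic sum drives both bounds. Demand in one batch has variance of order $B$, and correcting it over $l$ remaining batches costs order $1/l$, whatever the value of $B$. The martingale price shows that no policy avoids the sum of these costs. The potential shows that re-solving pays only a constant multiple of this sum, plus a learning cost of order $1/k$ in batch $k$.

\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2014)]{AWY}
S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4):876--890, 2014.

\bibitem[Akan and Ata(2009)]{AkanAta}
M.~Akan and B.~Ata. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. \emph{Mathematics of Operations Research}, 34(4):912--936, 2009.

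\bibitem[Ata and Akan(2015)]{AtaAkan}
B.~Ata and M.~Akan. On bid-price controls for network revenue management. \emph{Stochastic Systems}, 5(2):268--323, 2015.

\bibitem[Bray(2025)]{Bray}
R.~L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. \emph{Operations Research}, 73(4):2188--2203, 2025. arXiv:1912.08917.

\bibitem[Chen and Wang(2025)]{CW}
Y.~Chen and W.~Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.

\bibitem[Jasin and Kumar(2012)]{JK}
S.~Jasin and S.~Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research}, 37(2):313--345, 2012.

\bibitem[Kim and Pollard(1990)]{KP}
J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18(1):191--219, 1990.

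\bibitem[Li and Ye(2022)]{LiYe}
X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 70(5):2948--2966, 2022.

\bibitem[Lueker(1998)]{Lueker}
G.~S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms}, 29(2):277--305, 1998.

\bibitem[Lyu(2026)]{Lyu}
J.~Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263, 2026.

\bibitem[Vera and Banerjee(2021)]{VB}
A.~Vera and S.~Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, 67(3):1368--1391, 2021.

\bibitem[Wang and Wang(2022)]{WW}
Y.~Wang and H.~Wang. Constant regret resolving heuristics for price-based revenue management. \emph{Operations Research}, 70(6):3538--3557, 2022.

\bibitem[Xu et~al.(2024)]{XGY}
H.~Xu, P.~W. Glynn, and Y.~Ye. Online linear programming with batching. arXiv:2408.00310, 2024.

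\bibitem[Zhang(2026)]{Zhang}
J.~Zhang. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:demand}}
If $\nu<1$, the sample is Poisson. We take $\eta=\sqrt m\,\bar a\,(1+|S|/\nu)$, which suffices because $\E[(|S|/\nu)^2]=1+1/\nu\leq2/\nu$.

Now let $\nu\geq1$ and $h=\nu^{-1/2}$, and consider the lattice of prices $p^\ell=p^*+h\ell$ for $\ell\in\mathbb Z^m$. For a resource $i$, let $X_j=a_{ji}\ind{\Delta_j(p^\ell)>0}\in[0,\bar a]$ and
\[
Z_{\ell,i}=h\Big(\sum_{j\in S}X_j-\nu\mu_i(p^\ell)\Big).
\]
Then
\[
\log\E[\exp(\pm Z_{\ell,i})]\leq\nu\,\E\big[\exp(\pm hX_1)-1\mp hX_1\big]\leq\nu h^2\exp(\bar a)=\exp(\bar a).
\]
The first inequality is an equality for a Poisson sample, and follows from $\log s\leq s-1$ for a sample of fixed size. The second follows from the exponential series and $h\leq1$. Put $\alpha=\gamma/(16\sqrt m)$ and
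\[
W=\sup_{\ell,i}\big(|Z_{\ell,i}|-\alpha\norm\ell\big).
\]
The terms with $\ell=0$ show that $W\geq0$. Bounding a supremum by a sum,
\[
\tfrac12\E[W^2]\leq\E[\exp(W)]\leq\sum_{\ell,i}\exp(-\alpha\norm\ell)\,\E[\exp|Z_{\ell,i}|]\leq C.
\]

Given $p\in\R^m$, choose lattice prices $p^-<p<p^+$ whose entries are within $2h$ of those of $p$. Since $a_j>0$, every $x$ consistent with $p$ satisfies $\ind{\Delta_j(p^+)>0}\leq x_j\leq\ind{\Delta_j(p^-)>0}$. Hence, for each $i$,
\[
\Big|\frac1\nu\sum_{j\in S}a_{ji}x_j-\mu_i(p)\Big|
\leq\max_{\pm}\big(hW+\alpha\norm{p^\pm-p^*}+L\norm{p^\pm-p}\big)
\leq\alpha\norm{p-p^*}+h\big(W+2\sqrt m(\alpha+L)\big).
\]
The lemma follows with $\eta=\sqrt m\,h\,\big(W+2\sqrt m(\alpha+L)\big)$.\qed

\subsection{Proof of Lemma~\ref{lem:price}}
Let $x$ be a primal optimum and $y=\nu^{-1}\sum_{j\in S}a_jx_j$. Then $y\leq d$, $p^\top(d-y)=0$, and $x$ is consistent with $p$. Since $d>0$, we have $p\in\mathcal P$.

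(a) We have $(p-p^*)^\top(d-y)=-(d-y)^\top p^*\leq0$. Writing $d_0-\mu(p)=(d-y)+(y-\mu(p))-z$ in \eqref{eq:growth} and applying Lemma~\ref{lem:demand}, we get
\[
\gamma\norm{p-p^*}^2\leq\norm{p-p^*}\Big(\frac\gamma{16}\norm{p-p^*}+\eta+\norm z\Big),
\]
which gives (a).

(b) If $\eta>\delta$, the claim holds because $\norm{d-\mu(p)}$ is bounded by a constant. If $\eta\leq\delta$, then (a) gives $\norm{p-p^*}\leq4\delta/\gamma$. By the choice of $\delta$ we have $p>0$, and hence $y=d$. Lemma~\ref{lem:demand} and (a) now give $\norm{d-\mu(p)}\leq\frac18(\norm z+\eta)+\eta$.

(c) The first inequality follows by evaluating the dual objective in \eqref{eq:LP} at $p^*$. Let $y^*=\nu^{-1}\sum_{j\in S}a_j\ind{\Delta_j(p^*)>0}$. The dual objective is convex, and $\nu(d-y^*)$ is a subgradient at $p^*$. Its value at $p^*$ therefore exceeds its value at $p$ by at most $\nu\norm{d-y^*}\,\norm{p-p^*}$. Lemma~\ref{lem:demand} at $p^*$ gives $\norm{d-y^*}\leq\norm z+\eta$, and (a) completes the proof.\qed

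\end{document}
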